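# Cancelling Confounding Bias Can Make the Fused Shrinkage Tree Inconsistent at Every Leaf Size and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fused and Accurate Shrinkage Tree (FAST) of Gu et al. (2023) estimates heterogeneous treatment effects from $n$ trial and $m$ observational units, and was stated to be consistent. We show that its split criterion can suppress the covariate along which the confounding bias changes sign. Our example satisfies their assumptions and has two uniform covariates, a quadratic effect and a linear bias. In it, the integrated risk of FAST stays above a positive constant for all $m\ge n$, whatever the leaf size, depth, pruning rule and leaf values. The bagged version is also inconsistent if the number of trees is bounded, or $m/n$ is bounded, or the minimum leaf size exceeds a constant. With a linear effect of small slope $\gamma$ in the same model, the risk of a FAST tree is at least of order $\gamma^2$ up to $n=\exp\exp(c/\gamma^2)$. A tree that splits on the trial alone learns this effect from about $\gamma^{-2}$ units.

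## 1 Introduction

A heterogeneous treatment effect (HTE) describes how the benefit of a treatment varies with covariates. Trials identify it but tend to be small, while observational studies are large but may be confounded. Data fusion methods use both (Kallus et al., 2018). In FAST (Gu et al., 2023), each leaf of an honest tree (Athey and Imbens, 2016) shrinks its trial mean towards its observational mean. The distinctive step is that the splits minimize the estimated mean squared error of these shrinkage estimators. Proposition 1 of that paper asserts that the resulting tree is consistent.

Several limitations of greedy trees are known. Greedy classification trees can keep cutting in one direction under an infinitely striped distribution (Biau et al., 2008), and CART can miss interactions in high dimensions (Tan et al., 2024). Its preference for cuts near the edge of a node (Breiman et al., 1984) harms pointwise and uniform accuracy even when the integrated risk is small (Cattaneo et al., 2022, 2025). Forests with one covariate and a fixed node size have nonvanishing variance (Chetverikov et al., 2026). Feature subsampling can omit an effect modifier as the number of redundant columns grows (Niu, 2026).

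For additive regression functions in fixed dimension, however, suitably tuned CART is consistent in integrated risk (Scornet et al., 2015; Klusowski and Tian, 2024). We show that FAST can fail in this setting, and that no tuning repairs the tree. It is known that biases can cancel in an average, which motivates subgroup tests for confounding (De Bartolomeis et al., 2024). Our finding is that a fused criterion can seek out such a cancellation and preserve it down to the smallest nodes.

We work with uniform covariates and bounded outcomes whose law depends on one covariate. The contributions are as follows.

(i) When the bias cancels over an interval of that covariate, and splitting on it gains little, FAST leaves the interval essentially uncut until its nodes are tiny (Theorems 1 and 2).

(ii) With two covariates, this disproves the consistency statement for every tuning of the tree. It also gives a worst-case risk of at least $c/\log\log n$ over linear effects (Corollaries 1 and 2).

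(iii) The fault lies in the criterion's target. With oracle weights, a bias cancelling over the whole range and $m/n$ large, the effect modifier is never used. The same fused leaves on trial-only splits are consistent (Propositions 1 and 2).

## 2 Background and motivation

### 2.1 Notations

Fix $p\ge2$, rescale the covariate space to $[0,1]^p$, and write $x=(x_1,z)$. The trial ($S=1$) and the observational study ($S=0$) are independent i.i.d. samples of sizes $n$ and $m\ge n$. For treatment $D$, outcome $Y$ and known propensity $e=P(D=1\mid X,S)$, put
$$\tilde Y=YD/e-Y(1-D)/(1-e).$$
Its conditional mean is the HTE $\tau$ in the trial. In the observational study it is $\tau+b$, where $b$ is the confounding bias.

**Assumption 1.** *In both studies $X$ is uniform, $|\tilde Y|\le M$, and the law of $\tilde Y$ given $X$ depends only on $X_1$. In the trial this law has a density bounded by $M$. The functions $\tau$, $b$ and $E(\tilde Y^2\mid X_1=\cdot\,,S=1)$ are $M$-Lipschitz.*

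We write $|\cdot|$ for volume and $\mathcal R(\hat\tau)=E\int(\hat\tau-\tau)^2$ for risk. For an interval $A$, let $\tau(A)$ and $b(A)$ be averages over $A$, and set
$$v(A)=\operatorname{Var}(\tilde Y\mid X_1\in A,S=1),\qquad V(A)=v(A)/|A|.$$
The quantities $\tau(A)$, $b(A)$ and $v(A)$ are Lipschitz in the endpoints of $A$, and $1/(12M^2)\le v(A)\le M^2$.

Positive constants $c,C$, including those in $O(\cdot)$ and $\asymp$, may change between occurrences. They depend only on $p$, $M$ and the parameters $r,a,\beta$ below.

### 2.2 Tree-based methods

FAST grows its partition from the observational sample and $N=\lfloor rn\rfloor$ randomly chosen trial observations, where $0<r<1$. We call the latter *training observations*. For a box $Q$, let $\hat\tau_u$ be their mean response and $\hat\sigma^2$ their sample variance divided by their number. Let $\hat\tau_b$ be the observational mean, and define
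$$\hat b=\hat\tau_b-\hat\tau_u,\qquad \hat w=\frac{\hat\sigma^2}{\hat\sigma^2+\hat b^2},\qquad H(Q)=(1-\hat w)\hat\sigma^2,\tag{1}$$
with $0/0=0$. Criterion (9) of Gu et al. selects the split with the smallest *score* $H(Q_L)+H(Q_R)$. The leaf value is $\hat\tau_u+\hat w\hat b$, computed with the remaining $n-N$ trial observations in place of the training observations.

A split is *admissible* if each child holds at least $\ell\ge2$ training observations and at least one observational one. With fewer than two and one, (1) is undefined. Candidate thresholds are midpoints of consecutive distinct values in the node's pooled data, and ties are broken arbitrarily.

Let $T$ be the tree grown until no admissible split remains. Let $T^*$ be the same tree after both samples are bootstrapped, with copies counted separately. Its training observations are thus $N$ draws with replacement from the trial.

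A **FAST estimator** is any data-dependent function, bounded by $M$, that is constant on the leaves of $T$. This covers all depth limits, pruning rules and leaf values, even those chosen with knowledge of $\tau$. An **rfFAST estimator** is an average of $B$ such functions, each built on a bootstrap tree.

### 2.3 Shrinkage estimation

Formula (1) implies
$$\tfrac12\min(\hat\sigma^2,\hat b^2)\le H\le\min(\hat\sigma^2,\hat b^2),\qquad \hat w|\hat b|\le\hat\sigma/2.\tag{2}$$
By the last inequality, shrinkage within a fixed cell does limited harm; see Oberst et al. (2022) for such guarantees.

**Comment** Choosing the cell is a different matter. Suppose $b(x_1)$ averages to zero over a node. A cut in $z$ leaves both children unbiased, so both scores are discounted by the factor $1-\hat w$. A cut in $x_1$ exposes the bias and loses the discount. After a cut in $z$, the same situation arises in each child.

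## 3 Construction

### 3.1 A cancelling bias

**Assumption 2.** *There are $a\in(0,1]$ and $\beta>0$ such that $b([0,a])=0$ and $b([0,\xi])/(a-\xi)\ge\beta$ for all $\xi\in(0,1]\setminus\{a\}$. If $a<1$, then also, for all $\xi\in(0,1)$,*
$$b([\xi,1])\le-\beta,\qquad V([a,1])+\beta\le V([0,\xi])+V([\xi,1]).$$

When $a=1$, the bias cancels over the whole population. When $a<1$ it does not, but we show that the root split creates a node in which it does. In both cases,
$$b([0,\xi])\ge\beta(a-\xi),\qquad b([\xi,a])\le-\beta\xi\qquad(0<\xi<a).\tag{3}$$

### 3.2 The gain from splitting on the effect modifier

Without the discount, the relative advantage of the best cut in $x_1$ over a balanced cut in $z$ is
$$\kappa=1-\inf_{0<\xi<a}\frac{V([0,\xi])+V([\xi,a])}{4V([0,a])}.$$
Taking $\xi=a/2$ shows $\kappa\ge0$. If the trial has constant conditional variance $\sigma^2$, the numerator is at least $4\sigma^2/a$, so
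$$\kappa\le\operatorname{Var}\{\tau(X_1)\mid X_1\le a\}/\sigma^2.\tag{4}$$

### 3.3 A causal model

Let $\tau$ be Lipschitz and $b(x_1)=(a-2x_1)/4$. Let the hidden confounder $U$ be uniform on $[-1,1]$ and independent of $X$. In both studies set $Y(d)=(d-\frac12)\tau(X_1)+U$, and assign treatment by
$$P(D=1\mid X,U,S=1)=\tfrac12,\qquad P(D=1\mid X,U,S=0)=\tfrac12+\tfrac34b(X_1)U.\tag{5}$$
Then $e=1/2$ and $\tilde Y=\tau(X_1)+2(2D-1)U$. The trial noise is uniform on $[-2,2]$, with variance $4/3$. The observational noise has mean $b$ and variance $4/3-b^2>1$. Hence our Assumption 1 holds, as do Assumptions 1 and 2 of Gu et al.

Since $b([0,\xi])=(a-\xi)/4$, our Assumption 2 holds for $a=1$. For $a<1$ it holds whenever $V([a,1])<16/3$, in particular when $a<3/4$ and $\tau$ varies little. In that case it survives small perturbations of $b$ in the Lipschitz norm, with a nearby value of $a$.

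## 4 Theoretical results

For $K\ge1$, define $J_K=[K^{-1/3},a-K^{-1/3}]$, $J_K^*=[K^{-1/3},a/2-K^{-1/3}]$ and
$$\pi_K=C\left\{(\log n)^{p-2}e^{-K^c}+(\log n)^{p-1}e^{-c/\kappa}+\mathbf 1\{a<1\}e^{-c\ell}\right\},$$
where $e^{-c/0}=0$.

**Theorem 1** (The effect modifier is left uncut). *Let Assumptions 1–2 hold, and let $\ell\le cn$ if $a<1$. Fix $z$ and $C\le K\le N$. With probability at least $1-\pi_K$, the segment $J_K\times\{z\}$ lies in one node $A\times I$ of $T$ for which either*

*(i) the node is a leaf and $N|I|\ge cK$; or*

*(ii) $N|I|<K$ and the node holds at most $C_0K$ training observations, where $C_0$ is a constant.*

*The same holds for $T^*$ with $J_K^*$ in place of $J_K$.*

If $p=2$, $a=1$ and $\kappa=0$, then $\pi_K$ is free of $n$, $m$ and $\ell$. The tree $T$ can then cut the interior of the $x_1$-range only after the node size has fallen to $O_P(1)$.

Let $\mathcal E(J,L)$ be the squared $L^2(J)$ distance from $\tau$ to the step functions with at most $L$ pieces. Put $L_K=\max(1,\lfloor C_0K/\ell\rfloor)$.

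**Theorem 2** (Risk lower bounds). *Under the conditions of Theorem 1:*

*(i) every FAST estimator has $\mathcal R\ge(1-\pi_K)\,\mathcal E(J_K,L_K)$;*

*(ii) every rfFAST estimator has $\mathcal R\ge\frac14\mathcal E(J_K^*,L)-M^2\pi_K$ with $L=1+B(L_K-1)$. If $p=2$, this also holds with $L=\lceil CKm/n\rceil^2$, for every $B$.*

One might blame the estimated weights. To examine this, define the oracle score of a box $R=A\times I$ by
$$H^\circ(R)=\frac{\sigma_u^2\{\sigma_b^2+b(A)^2\}}{\sigma_u^2+\sigma_b^2+b(A)^2},\quad \sigma_u^2=\frac{v(A)}{N|R|},\quad \sigma_b^2=\frac{\operatorname{Var}(\tilde Y\mid X_1\in A,S=0)}{m|R|}.$$
This is the optimal mean squared error in formula (2) of Gu et al., evaluated at the expected counts. The *oracle tree* minimizes $H^\circ(Q_L)+H^\circ(Q_R)$ over splits whose children have $N|R|\ge\ell$.

**Proposition 1** (Oracle weights). *Under Assumptions 1–2 with $a=1$ and $m\ge Cn$, the oracle tree never splits on $x_1$, whatever the value of $\kappa$. Any estimator constant on its leaves has $\mathcal R\ge\operatorname{Var}\tau(X_1)$.*

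Gu et al. also define a simpler Shrinkage Tree (ST), which places the fused leaf values on a CART partition of the training observations.

**Proposition 2** (Trial-only splits). *Under Assumption 1, ST with depth $\Delta\ge1$ and no leaf size constraint satisfies*
$$\mathcal R\le C\left\{\operatorname{TV}(\tau)^2/\Delta+2^\Delta(\log n)^3/n\right\}.$$
*Here $\operatorname{TV}$ is total variation. A leaf with fewer than two estimation observations may take any value in $[-M,M]$, and a leaf without observational data uses $\hat w=0$.*

These results locate the gap in the consistency argument of Gu et al. Their Theorem 1(i) compares two estimators on the same split. Consistency of the trial-only tree concerns a different partition, so it does not transfer to FAST.

## 5 Examples

### 5.1 A quadratic effect

Take model (5) with $a=1$ and $\tau=(2x_1-1)^2$. On the original domain $[-1,1]^p$ this is $\tau=x_1^2$.

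The variance of $\tau$ on $[0,\xi]$ is $\frac43\xi^2(1-\xi)^2+\frac4{45}\xi^4$. By symmetry, with $y=\xi(1-\xi)$,
$$V([0,\xi])+V([\xi,1])=\frac4{3y}+\frac{16y}{15}+\frac4{45}.$$
This decreases on $0<y\le1/4$, and its minimum is $256/45=4V([0,1])$. Hence $\kappa=0$.

**Corollary 1** (Inconsistency). *In this model the following hold.*

*(i) If $p=2$ and $n\ge C$, every FAST estimator has $\mathcal R\ge c$, for all $m\ge n$ and $\ell\ge2$.*

*(ii) If $p=2$, rfFAST estimators have $\liminf_n\mathcal R>0$ whenever $B$ is bounded, or $m/n$ is bounded, or $\ell\ge C$.*

*(iii) Let $\ell\to\infty$, with $\ell\ge(\log\log n)^C$ if $p>2$. Use the leaf values of Gu et al. and any stopping rule that does not use the estimation sample. Then $\hat\tau_{fast}(x)\to1/3$ in probability whenever $0<x_1<1$.*

The estimator is bounded, so convergence in probability to $\tau(x)$ for almost every $x$ would force $\mathcal R\to0$. Part (i) therefore disproves Proposition 1 of Gu et al. under every tuning. Under the conditions of part (iii), FAST converges to the *average* treatment effect. By Proposition 2, ST with $\Delta=\lfloor\frac12\log_2n\rfloor$ is consistent on the same data.

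### 5.2 A linear effect

The condition $\kappa=0$ is special, but a small positive $\kappa$ already has a severe effect.

**Corollary 2** (Doubly exponential sample size). *Let Assumptions 1–2 hold with $\tau=\gamma x_1$, $\gamma>0$, and constant conditional variance in the trial, as in model (5). Suppose that*
$$C\le n\le\exp\exp(c/\gamma^2).$$
*Then $\mathcal R\ge c\gamma^2$ in each of the following cases:*

*(i) $p=2$ and $a=1$, for every FAST estimator and every $\ell\ge2$;*

*(ii) $\gamma^{-C}\le\ell\le cn$, for every FAST or rfFAST estimator.*

Taking $\gamma^2\asymp1/\log\log n$ in (i) gives a worst-case risk of at least $c/\log\log n$ over linear effects. In comparison, ST of a suitable constant depth brings the risk below any fixed fraction of $\gamma^2$ once $n$ is a large multiple of $\gamma^{-2}\log^3(1/\gamma)$.

## 6 Discussion

A criterion that rewards agreement between two studies also rewards cells in which their disagreements cancel. Damping the reward does not cure this. For $a=1$, our proofs use only $\hat w\asymp\hat\sigma^2/(\hat\sigma^2+\hat b^2)$ and $H\ge c\min(\hat\sigma^2,\hat b^2)$. Theorems 1 and 2 then persist, with new constants, if $\hat w$ is multiplied by any fixed number in $(0,1)$. There is no conflict with the simulations of Gu et al., in which the bias does not change sign.

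We have not optimized constants, and three questions remain open. We do not know whether the doubly exponential bound is attained. We have not proved inconsistency of the plug-in tree for a fixed $\kappa>0$. Finally, Corollary 1(ii) leaves out forests with small $\ell$ for which both $B$ and $m/n$ are unbounded.

# APPENDIX

## A Proof of Theorem 1

We treat $T$ and $T^*$ together. We first construct an event that controls all relevant boxes around $z$, and then argue deterministically on that event. The main difficulty is that a very thin child can have a small score by chance, and repeated thin cuts could destroy the cancellation.

Say that a box $I\ni z$ in $[0,1]^{p-1}$ has *type* $\mathbf j=(j_2,\dots,j_p)$ if its side lengths lie in $(2^{-j_i-1},2^{-j_i}]$. For each type put
$$h=2^{-\sum j_i},\quad k=Nh,\quad t=k^\epsilon,\quad s=\min(t,c_1/\kappa),\quad \omega=t^2/k,\quad\delta=\sqrt{t/k}.$$
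Here $\epsilon=1/(200p^2)$, and $c_1$ is chosen in Step 3. We may assume $c_1/\kappa\ge1$, since otherwise a large $C$ makes $\pi_K\ge1$. Types with $k\ge K$ have $k$ larger than any constant that we need.

Let $Z$ be the intersection of $\prod_i[z_i-2^{-j_i},z_i+2^{-j_i}]$ with the cube, so that $h\le|Z|\le2^{p-1}h$. Call a box $I'\subset Z$ *full* if $|I'|\ge8^{1-p}h$. A *core* is an open box in the cube with a corner at $z$ and side lengths $2^{-j_i-2}$. Every $I$ of type $\mathbf j$ lies in $Z$ and contains a core. Its sub-boxes of volume at least $|I|/4$ are full.

**Step 1 (The good event).** For each type with $k\ge K$, we require three properties.

**(E1)** Let $R=A'\times I'$ with $|A'|\ge\omega$ and $I'$ full, and put $\eta=\sqrt{t/(k|A'|)}\le t^{-1/2}$. The training and observational counts in $R$ are $N|R|\{1+O(\eta)\}$ and $m|R|\{1+O(\eta)\}$. Moreover,
$$\hat b(R)=b(A')+O(\eta),\qquad\hat\sigma^2(R)=\frac{V(A')}{N|I'|}\{1+O(\eta)\}.$$

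**(E2)** If also $|A'|\ge a/2$, then $|\hat b(R)-b(A')|\le C\sqrt{s/k}$.

**(E3)** For every core $I^\circ$ and every interval $A''\subset[0,1]$ of length $10t\omega$, the box $A''\times I^\circ$ contains a *blocker*. This is a training observation such that $H(R)\ge k^{-1/2}$ for every box $R=A'\times I'$ containing it that has $|A'|<\omega$, has $I'$ full, and holds at least two training observations and one observational one.

Every $A'$ in (E1) lies in a union $A^+$ of at most two adjacent dyadic intervals of equal length, with $|A^+|\le4|A'|$. There are $O(k)$ such unions. Lemma 1, applied to each $A^+\times Z$, shows that (E1) fails with probability at most $Cke^{-t}$. Applied to $[0,1]\times Z$ at level $s$, it shows that (E2) fails with probability at most $Ce^{-s}$. By Lemma 2, (E3) fails with probability at most $Ck2^{-t}$.

The total for one type is at most $Ce^{-t/2}+Ce^{-c_1/\kappa}$. There are $O(\log n)$ values of $k$, which form a geometric sequence, and each has $O((\log n)^{p-2})$ types. Summing gives the first two terms of $\pi_K$.

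**Step 2 (The starting node).** We show that the tree has a node $[0,\hat a]\times[0,1]^{p-1}$ with
$$|\hat a-a|\le\tfrac12C_1\sqrt{s/N}.\tag{6}$$
In this step $s,\delta,\omega$ refer to the type with $k=N$. The constant $C_1\ge2$ does not depend on $c_1$. If $a=1$, take the root.

Let $a<1$ and fix a small constant $\theta$. We may assume that $\ell$ exceeds a large constant, since otherwise $\pi_K\ge1$. Apply Lemma 1 to the slabs along each face of the cube, with widths $y_i=\min\{2^i\ell/(2N),1\}$ and levels $c\theta^2Ny_i$, for $i=0,1,\dots$ until $y_i=1$. With probability at least $1-Ce^{-c\ell}$, every child of an admissible root split then has width at least $\ell/(2N)$. Its $\hat b$ has error at most $\theta$, and its $\hat\sigma^2$ has relative error at most $\theta$. If its average bias is at least $2\theta$ in absolute value, then $\hat w\le C/(\theta^2\ell)\le\theta$.

This bias condition holds for both children of a cut in $z$. It also holds for both children of a cut at $x_1=\xi$ with $|\xi-a|\ge2\theta/\beta$. Note that $4v([0,1])\ge V([0,\frac12])+V([\frac12,1])$. By Assumption 2, all such admissible cuts therefore satisfy
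$$N\cdot\text{score}\ge\{V([a,1])+\beta\}(1-2\theta)\ge V([a,1])+\beta/2.$$

For $|\xi-a|<2\theta/\beta$, (E1) gives
$$NH(Q_R)=V([a,1])+O(|\xi-a|+\delta).$$
It also shows that $\hat b(Q_L)$ changes sign between $\xi=a-C\delta$ and $\xi=a+C\delta$. Each jump of $\hat b(Q_L)$ there is $O(\omega)$, because a slab of width $\omega$ holds a fraction $O(\omega)$ of either sample. Thus some candidate $\xi=a+O(\delta)$ has $|\hat b(Q_L)|\le C\omega$. It is admissible since $\ell\le cn$, and by (2) it has $N\cdot\text{score}\le V([a,1])+C\delta$.

The selected cut is therefore at some $x_1=\hat a$ with $|\hat a-a|<2\theta/\beta$ and $NH(Q_L)\le C(\theta+\delta)$. Since $N\hat\sigma^2(Q_L)\ge c$, inequality (2) forces $|\hat b(Q_L)|\le N^{-1/2}$ when $\theta$ is small. Now (E2) gives
$$\beta|\hat a-a|\le|b([0,\hat a])|\le C\sqrt{s/N},$$
which proves (6).

**Step 3 (One split).** Call a node $Q=A\times I$ with $z\in I$ *trapped* if its type has $k\ge K$ and the endpoints $a_1<a_2$ of $A$ satisfy
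$$a_1+|a_2-a|\le C_1\sqrt{s/k}.\tag{7}$$
Then $A\supset J_K$, $|b(A)|\le C\sqrt{s/k}$ and $V(A)=V([0,a])\{1+O(\delta)\}$. Put
$$\Lambda=\frac{4V([0,a])}{N|I|}\asymp\frac1k.$$

Let the *reference split* be a cut in $x_2$ that divides the training observations most evenly. Comparison with the geometric midpoint, using (E1), shows that each child holds $\frac12N|Q|\{1+O(\delta)\}$ of them. A child with cross-section smaller than $|I|/4$ would lie in a box of cross-section $|I|/4$, and so would hold too few. Hence both cross-sections are full, and by (E1) they have volume $\frac12|I|\{1+O(\delta)\}$.

By (E1) and (E2), each child has $\hat\sigma^2=\frac12\Lambda\{1+O(\delta)\}$ and $\hat b^2\le Cs/k$. So $\hat w\ge c_2/s$, with $c_2$ independent of $c_1$, and
$$\text{reference score}\le\Lambda(1-c_2/s+C\delta).\tag{8}$$
Choose $c_1=c_2/2$, so that $\kappa\le c_2/(2s)$. Since $s\delta\le t^{3/2}k^{-1/2}$ is arbitrarily small, the bound (8) is less than $\Lambda$.

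Now consider a cut in $x_1$ whose narrower child $R$ has width $y\ge\omega$. By (3), (7) and Lipschitz continuity, each child's absolute average bias is at least $\beta$ times its sibling's width, minus $C\delta$. Thus (E1) gives $|\hat b(R)|\ge\beta a/4$ and $\hat\sigma^2(R)\asymp1/(ky)\le t^{-2}$. By (2), $H(R)\ge c/(ky)$. This exceeds $\Lambda$ if $y\le y_0$, for a small constant $y_0$.

If $y>y_0$, both children have $|\hat b|\ge\beta y_0/2$, and hence $\hat w=O(1/k)$. By (E1) and the definition of $\kappa$, the score is at least $\Lambda(1-\kappa-C\delta)$. This exceeds (8). We obtain two cases.

*Case A: the reference split is admissible.* The selected split either cuts a coordinate of $z$ or removes a *sliver*. By this we mean a child of $x_1$-width less than $\omega$. The sliver has $H\le\Lambda<k^{-1/2}$, so it contains no blocker.

*Case B: the reference split is inadmissible.* Both reference children contain observational data, so one has fewer than $\ell$ training observations. In $T$ there are almost surely no tied covariates. Then $Q$ holds fewer than $2\ell$ training observations and is a leaf.

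In $T^*$ we still have $\ell\ge\frac12N|Q|(1-C\delta)$. Any admissible split then produces children with $\frac12N|Q|\{1+O(\delta)\}<2\ell$ training observations each, and these children are leaves. By (E1), such a split either cuts $x_1$ at $a/2+O(\delta)$ or cuts $I$ into parts of volume at least $|I|/4$. So conclusion (i) of the theorem holds in Case B, for both trees.

**Step 4 (The whole path).** Start at the node of Step 2. In Case A, follow the child containing $z$ after a cut in $z$, and the wider child after a sliver is removed. Stop when Case B occurs or when $k<K$. We show by induction that every node on this path with $k\ge K$ is trapped.

Types increase coordinatewise along the path. Each value of $k$ therefore corresponds to at most one type, which occupies a consecutive stretch of nodes. Consider a stretch up to the current node. Its cross-sections are nested, so they all contain a core $I^\circ$ of the last one.

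The $x_1$-ranges of the slivers removed from one end during this stretch tile an interval. If that interval were longer than $10t\omega$, then by (E3) one of these slivers would contain a blocker, contrary to Case A. So each stretch removes width at most $20t^3/k$. On reaching a node with parameter $k$, the total width removed is at most
$$\sum_{i\ge0}20(2^ik)^{3\epsilon-1}\le k^{-1/2}\le\tfrac12C_1\sqrt{s/k}.$$
Since $s/k$ increases as $k$ decreases, this bound and (6) give (7). The induction is complete.

If the path stops with $k<K$, its last split was in $z$. Hence $A\supset J_K$ and $N|I|\le k<K$. Choose a coordinatewise smaller type with parameter in $[K,2K)$, and let $Z'$ be its box around $z$. Then $I\subset Z'$, and (E1) bounds the training count in $[0,1]\times Z'$ by $C_0K$. This is conclusion (ii). ∎

## B Proofs of Theorem 2 and the corollaries

**Theorem 2.** (i) Fix $z$. On the event of Theorem 1, the node containing $J_K\times\{z\}$ comprises at most $L_K$ leaves. So $\hat\tau(\cdot,z)$ has at most $L_K$ pieces on $J_K$. Take expectations and integrate over $z$.

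(ii) Let $\phi$ be the fraction of trees for which that event fails, so that $E\phi^2\le\pi_K$. Let $f$ be the sum of the other trees' predictions along $J_K^*\times\{z\}$, divided by $B$. In $L^2(J_K^*)$,
$$\|\hat\tau(\cdot,z)-\tau\|^2\ge\tfrac12\|f-\tau\|^2-M^2\phi^2.$$
The function $f$ has at most $B(L_K-1)$ jumps, which proves the first bound.

If $p=2$, every jump of $f$ comes from a cut inside a node with $z\in I$ and $|I|<K/N$. It is therefore the midpoint of the first coordinates of two original observations with $|X_2-z|\le K/N$. The expected number of such observations is at most $2K(n+m)/N$. With probability at least $1/2$ there are at most twice that many, and then $f$ has at most $\lceil CKm/n\rceil^2$ pieces. ∎

We use the following fact. If $|\tau'|\ge g$ on an interval $J$ and $\tau'$ has constant sign there, the squared error of a constant on a piece of length $y$ is at least $g^2y^3/12$. By convexity,
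$$\mathcal E(J,L)\ge g^2|J|^3/(12L^2).\tag{9}$$

**Corollary 1.** Applying (9) on $[1/8,1/4]$ gives $\mathcal E(J_K,L)\ge\mathcal E(J_K^*,L)\ge c/L^2$. For $p=2$ we have $\pi_K=Ce^{-K^c}$. Part (i) follows by taking $K$ to be a large constant.

For (ii), the main term of Theorem 2(ii) is at least $c\max\{(BK)^{-2},(Km/n)^{-4}\}$. If $B$ or $m/n$ is bounded, it exceeds $2M^2\pi_K$ for a large fixed $K$. If $\ell>C_0K$, we may take $L=1$, and a constant $K$ suffices for all $B$ and $m$.

For (iii), take $K=\min\{\ell/(2C_0),N\}$. Then $K\to\infty$, $\pi_K\to0$, and alternative (ii) of Theorem 1 is impossible. With probability tending to one, the leaf containing $x$ thus has $x_1$-range containing $J_K$ and volume at least $cK/N$. The estimation sample is independent of this leaf. Its count there diverges in probability, and its mean tends to $\int_0^1\tau=1/3$. By (2), the shrinkage correction tends to zero. ∎

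**Corollary 2.** By (4), $\kappa\le C\gamma^2$. If the constant in the upper limit on $n$ is small enough, the second term of $\pi_K$ is at most $Ce^{-c/\gamma^2}$. If the lower limit on $n$ is large enough, the range is nonempty only when $\gamma$ is as small as we wish.

In case (i), a large constant $K$ gives $\pi_K\le1/2$ and $L_K\le C$. In case (ii), take $K=\gamma^{-C'}$ with $C'$ large. The condition on $\ell$ then gives $K\le N$, $L_K=1$ and $\pi_K\le\gamma^4$. In both cases Theorem 2 and (9) finish the proof. ∎

## C Proofs of the propositions

**Proposition 1.** Consider a node $[0,1]\times I$ that admits a split, and put $k=N|I|\ge2\ell$. The midpoint cut in $x_2$ is allowed. Its children have zero average bias, so its score is at most $4M^2N/(mk)$.

By (3), the narrower child of any cut in $x_1$ has $|b(A)|\ge\beta/2$, and it has $\sigma_u^2\ge c/k$. Its score alone is at least $\frac12\min(\sigma_u^2,\beta^2/4)\ge c/k$. For $m\ge Cn$ the cut in $x_1$ therefore loses, and induction over the nodes completes the proof. ∎

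**Proposition 2.** For bounded responses, fixed $p$ and an additive regression function, Theorem 4.3 of Klusowski and Tian (2024) bounds the risk of depth-$\Delta$ CART by
$$\frac{2\operatorname{TV}(\tau)^2}{\Delta+3}+\frac{C2^\Delta(\log N)^3}{N}.$$
This also bounds the expected error of the projection of $\tau$ onto the CART partition.

Condition on the partition and on the number $\nu$ of estimation observations in a leaf $Q$. By (2), the fused value estimates the average of $\tau$ over $Q$ with mean squared error at most $C/(1+\nu)$. For binomial $\nu$ we have $E(1+\nu)^{-1}\le1/\{(n-N)|Q|\}$. Weighting by $|Q|$ and summing over leaves adds at most $C2^\Delta/n$. ∎

## D Supporting lemmas

**Lemma 1** (Local concentration). *Take $\nu$ i.i.d. observations from either study, or $\nu$ bootstrap draws from an i.i.d. sample of size at least $\nu$. Fix a box $G$, a constant $c_0>0$ and a level $1\le t\le\nu|G|$. Put $\eta=\sqrt{t/(\nu|G|)}$. With probability at least $1-Ce^{-t}$, every box $R\subset G$ with $|R|\ge c_0|G|$ has count $\nu|R|\{1+O(\eta)\}$. Its sample mean and variance, when defined, are within $O(\eta)$ of their population values. The constants may depend on $c_0$.*

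*Proof.* The functions $\tilde Y^i\mathbf 1\{X\in R\}$, for $i=0,1,2$ and $R\subset G$, form a bounded VC-subgraph class with envelope $C\mathbf 1\{X\in G\}$. Let $\Omega$ be the largest deviation of an empirical mean from its expectation over this class, under any sampling law $P$. Theorem 2.14.1 of van der Vaart and Wellner (1996) gives $E\Omega\le C\sqrt{P(G)/\nu}$. The inequality of Bousquet (2002) gives
$$\Omega\le2E\Omega+C\sqrt{P(G)t/\nu}+Ct/\nu$$
with probability at least $1-e^{-t}$. In the i.i.d. case this yields $\Omega\le C|G|\eta$.

For the bootstrap, apply this bound first to the original sample, whose empirical mass on $G$ is then at most $C|G|$. Apply it again conditionally on that sample, and add the two deviations. Taking ratios gives the claims. ∎

**Lemma 2** (Blockers). *In the notation of Appendix A, (E3) fails with probability at most $Ck2^{-t}$ for each type with $k\ge C$.*

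*Proof.* Fix one of the at most $2^{p-1}$ cores $I^\circ$. Divide $[0,1]$ into consecutive windows of length $3\omega$, discarding any remainder. An interval of length $10t\omega$ contains $\lceil t\rceil$ consecutive windows.

Call a trial observation *single* if it occurs exactly once among the training observations. For $T$ all $N$ are single. For $T^*$ the expected number is $N(1-1/n)^{N-1}\ge N/e$. By the bounded differences inequality, there are at least $N/4$ with probability $1-e^{-cN}$. Given the sampling indices, the single observations are i.i.d.

In each window $W$, choose the single observation of lowest index that lies in (the middle third of $W$) $\times\,I^\circ$. Denote its first coordinate by $x_W$ and its response by $Y_W$. Put $q=8p+7$ and $\lambda=t^q/(mh)$. Outside an event of probability $Cke^{-t}$, the following hold for every window.

(a) The chosen observation exists, and $W\times Z$ holds at most $Ct^2$ training observations.

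(b) The box $[x_W-\lambda,x_W+\lambda]\times Z$ holds at most $Ct^q$ observational points.

(c) If $x_W\in A'$, $\lambda\le|A'|<\omega$ and $I'$ is full, then
$$|\hat\tau_b(A'\times I')-(\tau+b)(x_W)|\le C\{t^{(1-q)/2}+\omega\}.$$

Indeed, given at least $N/4$ singles, existence in (a) fails with probability at most $e^{-ct^2}$ per window. The counts in (a) and (b) follow from Lemma 1, since $x_W$ is independent of the observational sample. For (c), apply Lemma 1 at level $2^it$ to the part of $[x_W-2^i\lambda,x_W+2^i\lambda]\times Z$ inside the cube, for all $i\ge1$ with $2^{i-1}\lambda<\omega$. Then use the Lipschitz property of $\tau+b$.

None of (a)–(c) involves the trial responses. Condition on all covariates, all sampling indices, and all responses other than the $Y_W$. The $Y_W$ are then independent, with densities bounded by $M$.

Fix $W$, and consider the boxes $R$ that appear in the definition of a blocker for its chosen observation. They lie in $W\times Z$, so they contain no other chosen observation. Boxes cut at most $(\nu+1)^{2p}$ subsets from $\nu$ points. By (a), these boxes therefore produce at most $Ct^{4p}$ different training subsets. For each subset, $\hat\tau_u(R)$ is affine in $Y_W$ with slope at least $c/t^2$. By (b) and (c), the values $\hat\tau_b(R)$ lie in a fixed set $\Gamma$. This set consists of at most $Ct^{2pq}$ points and one interval of length $C\{t^{(1-q)/2}+\omega\}$.

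Put $\zeta=k^{-1/5}$. Call a value of $Y_W$ *bad* if it places some $\hat\tau_u(R)$ within $\zeta$ of $\Gamma$, or if it lies within $\zeta$ of another training response in $W\times Z$. The bad values have Lebesgue measure at most
$$Ct^{4p+2}\{t^{2pq}\zeta+t^{(1-q)/2}+\omega\}\le C\{t^{26p^2}k^{-1/5}+t^{-1}\}\le\frac1{2M}.$$
So each $Y_W$ is bad with probability at most $1/2$, independently across windows.

Suppose $Y_W$ is not bad. Then every such $R$ has $|\hat b(R)|\ge\zeta$. Because the chosen observation is single, $R$ also holds a different training observation, whose response is at least $\zeta$ away. Hence $\hat\sigma^2(R)\ge c\zeta^2/t^4$, and (2) gives
$$H(R)\ge ck^{-2/5}t^{-4}\ge k^{-1/2}.$$
The chosen observation is thus a blocker. A given run of $\lceil t\rceil$ windows has no blocker with conditional probability at most $2^{-t}$. A union bound over the $O(k)$ runs and the cores completes the proof. ∎
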